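# A Short Proof that Three Weakenings of Faithfulness Are Conservative for Semi-Markovian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhalama, Zhang, Eberhardt, Mayer and Li showed that three weakenings of the Faithfulness assumption for semi-Markovian causal models are conservative: whenever a distribution has a faithful graph, each of them selects exactly the faithful graphs. Their proof passes through maximal ancestral graphs and a characterization of Markov equivalence. In this paper, we give an elementary proof that uses neither. It rests on two observations: (1) any separating set for a pair of variables can be turned into any other by changing one variable at a time, and (2) a shortest walk witnessing a failure of Faithfulness would stay open through every such change.

## 1 Introduction

Constraint-based causal discovery reads features of a causal graph off the conditional independence relations in a distribution. The reading is usually licensed by the Markov and Faithfulness assumptions. Since the second is open to doubt, several weaker substitutes have been proposed [Ramsey et al., 2006; Zhalama et al., 2017; Raskutti and Uhler, 2018]. Zhalama et al. [2019] adapted three of these to models with latent confounders, and proved that none of them loses inferential power when a faithful graph exists.

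The difficult step in their theorem compares a faithful graph $H$ with a graph $G$ that satisfies only a weaker assumption. They convert both into maximal ancestral graphs (MAGs), and show by a nested induction along discriminating paths that the MAGs have the same colliders with order. They then apply the characterization of Markov equivalence due to Ali et al. [2009], itself a substantial theorem. Bernstein et al. [2020] prove a closely related result on sparsest MAGs, also through discriminating paths and a characterization of Markov equivalence. Further characterizations are now available [Hu and Evans, 2020; Meek and Sadeghi, 2026], but substituting one of them would still leave much of the work inside a cited theorem.

The work closest to ours in method is that of Sadeghi [2017]. He uses connecting walks to characterize Faithfulness by properties of the independence relation, among them singleton-transitivity and two stability conditions (see also Sadeghi and Soo [2022]). However, his stability conditions refer to the ancestral order of the graph whose faithfulness is in question. In the present problem they are known for the order of $H$ and would be needed for the order of $G$.

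In this paper, we replace stability with a consequence of it that mentions no order: the separating sets of each pair of variables form a connected family. Given this property and singleton-transitivity, a single minimal-counterexample argument settles the difficult step. No MAG is constructed, and the edge marks of $G$ and $H$ are never compared. Every graphical fact we use, including the standard ones, is proved from the definitions.

The paper is organized as follows. Section 2 fixes terminology, and Section 3 states the assumptions and the theorem. Section 4 introduces the two properties behind the proof, and Section 5 concludes. The proof is in the appendices.

## 2 Preliminaries

A *semi-Markovian causal model* (SMCM) over a finite set of variables $\mathbf V$ is a graph with directed ($\to$) and bi-directed ($\leftrightarrow$) edges that has no self-loop and no directed cycle. Two vertices may be joined by an edge of each kind. A vertex is an *ancestor* of itself and of each vertex it reaches by a directed path. We write $\mathrm{An}(\mathbf S)$ for the set of ancestors of members of $\mathbf S$.

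A *walk* is an alternating sequence of vertices and edges, beginning and ending with a vertex, in which each edge joins the vertices beside it. A *path* is a walk without repeated vertices. An interior occurrence of a vertex on a walk is a *collider* if both edges beside it have an arrowhead there, and a *non-collider* otherwise.

**Definition 1** (m-separation). Let $X,Y\notin\mathbf Z$ be distinct. A path between $X$ and $Y$ is *m-connecting given* $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and its colliders lie in $\mathrm{An}(\mathbf Z)$. The two vertices are *m-connected* by $\mathbf Z$ if such a path exists, and *m-separated* by $\mathbf Z$ otherwise. For pairwise disjoint sets, $\mathbf X\perp_G\mathbf Y\mid\mathbf Z$ means that in $G$ the set $\mathbf Z$ m-separates each member of $\mathbf X$ from each member of $\mathbf Y$.

**Definition 2** (virtual adjacency). Distinct vertices $X$ and $Y$ are *virtually adjacent* if they are joined by an *inducing path*, that is, a path whose interior vertices are all colliders and all in $\mathrm{An}(\{X,Y\})$.

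Conditional independence in a distribution $P$ is written $\mathbf X\perp\!\!\!\perp_P\mathbf Y\mid\mathbf Z$.

## 3 Faithfulness and its weakenings for semi-Markovian causal models

Let $G$ be an SMCM and $P$ a distribution over $\mathbf V$. Let $\mathbf J(G)$ be the set of triples $(\mathbf X,\mathbf Y,\mathbf Z)$ with $\mathbf X\perp_G\mathbf Y\mid\mathbf Z$, and $\mathbf J(P)$ the set of triples of disjoint sets with $\mathbf X\perp\!\!\!\perp_P\mathbf Y\mid\mathbf Z$. Let $\mathrm{Adj}(G)$ be the set of virtually adjacent pairs, and $\mathrm{Adj}(P)$ the set of pairs that are dependent given every set of other variables. In this notation, the assumptions read as follows.

**Causal Markov assumption:** $\mathbf J(G)\subseteq\mathbf J(P)$.

**Causal Faithfulness assumption:** $\mathbf J(P)\subseteq\mathbf J(G)$.

**V-adjacency-faithfulness assumption:** $\mathrm{Adj}(G)\subseteq\mathrm{Adj}(P)$.

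**V-adjacency-minimality assumption:** No SMCM $G'$ that is Markov to $P$ has $|\mathrm{Adj}(G')|<|\mathrm{Adj}(G)|$.

**Number-of-Independencies (NoI)-minimality assumption:** No SMCM $G'$ that is Markov to $P$ has $|\mathbf J(G')|>|\mathbf J(G)|$.

We can now state the result, which is proved in Appendix C.

**Theorem** [Zhalama et al., 2019]. *Let* **AS** *be V-adjacency-faithfulness, V-adjacency-minimality or NoI-minimality.*

*(a) Under the Markov assumption, Faithfulness implies* **AS***, and the converse fails.*

*(b) Suppose some SMCM is Markov and faithful to $P$. Then an SMCM that is Markov to $P$ is faithful to $P$ if and only if it satisfies* **AS** *with $P$.*

## 4 Changing a separating set one variable at a time

For distinct $X$ and $Y$, let $\mathrm{Sep}_G(X,Y)$ be the family of sets $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ with $X\perp_G Y\mid\mathbf Z$. Define $\mathrm{Sep}_P(X,Y)$ in the same way from $\perp\!\!\!\perp_P$. Call two sets *neighbors* if one is obtained from the other by adding a single variable. The following properties, each required of all pairs $X,Y$, make sense for both graphs and distributions.

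**Singleton-transitivity:** If neighbors $\mathbf Z$ and $\mathbf Z\cup\{W\}$ both belong to $\mathrm{Sep}(X,Y)$, then $\mathbf Z\in\mathrm{Sep}(X,W)$ or $\mathbf Z\in\mathrm{Sep}(W,Y)$.

**Connectedness:** Any two members of $\mathrm{Sep}(X,Y)$ are linked by a sequence of members in which consecutive sets are neighbors.

Every SMCM has both properties (Appendix B). The first is a case of the weak transitivity of Pearl [1988], and we prove it as Sadeghi [2017, Proposition 2] does. The second follows by deleting non-ancestors of $X$ and $Y$ from a separating set and then adding ancestors. These two moves are the SMCM versions of Sadeghi's ordered downward- and upward-stability [2017, Proposition 12]. For directed acyclic graphs, the reduction of separating sets to ancestors appears in Acid and de Campos [1996].

Our contribution is the Lemma in Appendix C, which shows that these two properties of $P$ turn V-adjacency-faithfulness into Faithfulness for every Markov graph $G$. If $G$ were unfaithful, there would be a shortest walk in $G$ that connects two variables given a set that makes them independent. Singleton-transitivity forces this walk to stay open when the set is replaced by a neighboring separating set. By connectedness it is then open given every separating set, including one that m-separates its endpoints in $G$, which is impossible.

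## 5 Conclusion

We have proved the theorem of Zhalama et al. [2019] without any theory of Markov equivalence. The argument also gives a criterion that does not presuppose a faithful graph. By Propositions 2–4 and the Lemma, an SMCM that is Markov to $P$ is faithful exactly when it is V-adjacency-faithful and $P$ satisfies singleton-transitivity and connectedness.

This criterion also locates the obstacle that Zhalama et al. found for models with feedback. The distribution in their cyclic example has $\mathrm{Sep}_P(V_1,V_2)=\{\emptyset,\{V_3,V_4\}\}$. These two sets are not neighbors, so connectedness fails.

## Appendices

Appendix A proves two standard facts about m-separation. Appendix B verifies the two properties of Section 4 for SMCMs. Appendix C contains the main argument and the proof of the theorem.

## A Open Walks

**Definition 3.** A walk between distinct vertices $X,Y\notin\mathbf Z$ is *$\mathbf Z$-open* if its colliders lie in $\mathbf Z$ and its non-colliders lie outside $\mathbf Z$.

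We use two observations.

**(O1)** If $W$ does not occur on a walk, then adding $W$ to $\mathbf Z$ or deleting it from $\mathbf Z$ does not affect whether the walk is open.

**(O2)** Each vertex on a walk is an ancestor of an endpoint or of a collider on the walk. Indeed, a non-collider has an edge of the walk directed out of it, and following the arrows that way along the walk leads to a collider or an endpoint.

The formulation of separation by walks is well known [Studený and Bouckaert, 1998; Lauritzen and Sadeghi, 2018], as are the rerouting and shortening arguments in the next proof.

**Proposition 1.** *In an SMCM, the following are equivalent for distinct $X,Y\notin\mathbf Z$:*

1. *$X$ and $Y$ are m-connected by $\mathbf Z$.*
2. *Some walk from $X$ to $Y$ has its non-colliders outside $\mathbf Z$ and its colliders in $\mathrm{An}(\mathbf Z\cup\{X,Y\})$.*
3. *Some walk from $X$ to $Y$ is $\mathbf Z$-open.*

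*Proof.* (1 ⇒ 2) This is immediate.

(2 ⇒ 3) Suppose the walk has a collider $C\notin\mathbf Z$. Take a shortest directed path $\delta$, possibly of length zero, from $C$ to $\mathbf Z\cup\{X,Y\}$. If $\delta$ ends in $\mathbf Z$, insert at $C$ a detour along $\delta$ and back. If it ends at $Y$, replace the part of the walk after $C$ by $\delta$, and proceed symmetrically if it ends at $X$. The new walk satisfies 2 and has fewer collider occurrences outside $\mathbf Z$. Repeat until none is left.

(3 ⇒ 1) By 3, there is a walk from $X$ to $Y$ with non-colliders outside $\mathbf Z$ and colliders in $\mathrm{An}(\mathbf Z)$. Take a shortest one. It contains $X$ and $Y$ only once each. If another vertex $W$ occurs twice, cut out the part between the two occurrences. If the merged occurrence is a non-collider, so was one of the original two, and hence $W\notin\mathbf Z$. If it is a collider, then either the first occurrence was a collider, or following the arrows forward from it leads to a collider no later than the second occurrence. Hence $W\in\mathrm{An}(\mathbf Z)$. Either way we have a shorter walk of the same kind. So no vertex repeats, and the walk is an m-connecting path. ∎

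**Proposition 2** [Verma, 1993]. *Distinct vertices $X,Y$ of an SMCM $G$ are virtually adjacent if and only if $\mathrm{Sep}_G(X,Y)$ is empty.*

*Proof.* An inducing path satisfies condition 2 of Proposition 1 for every $\mathbf Z$. Conversely, suppose some path between $X$ and $Y$ is m-connecting given $\mathbf A=\mathrm{An}(\{X,Y\})\setminus\{X,Y\}$. By (O2), its interior vertices all lie in $\mathbf A$. They are therefore all colliders, and the path is inducing. ∎

## B Separating Sets in SMCMs

From here on we use Proposition 1 to pass freely between m-connection and open walks.

**Proposition 3.** *Every SMCM satisfies singleton-transitivity.*

*Proof.* Let $X,Y,W\notin\mathbf Z$ be distinct, and suppose there are $\mathbf Z$-open walks from $X$ to $W$ and from $W$ to $Y$. Truncate them so that each contains $W$ only once, and join them at $W$. The resulting walk is $\mathbf Z$-open if $W$ is a non-collider on it, and $(\mathbf Z\cup\{W\})$-open otherwise. So $\mathbf Z$ and $\mathbf Z\cup\{W\}$ do not both m-separate $X$ and $Y$. ∎

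**Proposition 4.** *Every SMCM satisfies connectedness.*

*Proof.* Let $\mathbf A=\mathrm{An}(\{X,Y\})\setminus\{X,Y\}$. It suffices to show that each $\mathbf Z\in\mathrm{Sep}(X,Y)$ other than $\mathbf A$ has a neighbor $\mathbf Z'\in\mathrm{Sep}(X,Y)$ that differs from $\mathbf A$ in fewer variables, for then every member is linked to $\mathbf A$.

Suppose $\mathbf Z\not\subseteq\mathbf A$. By acyclicity, some $W\in\mathbf Z\setminus\mathbf A$ is not an ancestor of any other member of $\mathbf Z\setminus\mathbf A$. Put $\mathbf Z'=\mathbf Z\setminus\{W\}$. Since $W$ is also not an ancestor of $X$, $Y$ or any member of $\mathbf A$, we have $W\notin\mathrm{An}(\mathbf Z'\cup\{X,Y\})$. A $\mathbf Z'$-open walk between $X$ and $Y$ would thus avoid $W$ by (O2), and be $\mathbf Z$-open by (O1). So $\mathbf Z'\in\mathrm{Sep}(X,Y)$.

Suppose instead $\mathbf Z\subsetneq\mathbf A$. Put $\mathbf Z'=\mathbf Z\cup\{W\}$ for any $W\in\mathbf A\setminus\mathbf Z$. A $\mathbf Z'$-open walk between $X$ and $Y$ would have its non-colliders outside $\mathbf Z$ and its colliders in $\mathbf A$, and so would satisfy condition 2 of Proposition 1 for $\mathbf Z$. Again $\mathbf Z'\in\mathrm{Sep}(X,Y)$. ∎

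## C Conservativeness of the Three Weakenings

**Lemma.** *Let $P$ satisfy singleton-transitivity and connectedness. If an SMCM $G$ is Markov and V-adjacency-faithful to $P$, then it is faithful to $P$.*

*Proof.* Suppose not. Independence of two sets implies independence of each pair of their members, so Faithfulness fails for a pair of single variables. Hence there are $X$, $Y$ and a walk $\pi$ from $X$ to $Y$ in $G$ that is open given some member of $\mathrm{Sep}_P(X,Y)$. Choose $X$, $Y$ and $\pi$ so that $\pi$ is as short as possible.

We claim that if $\mathbf Z,\mathbf Z'\in\mathrm{Sep}_P(X,Y)$ are neighbors and $\pi$ is $\mathbf Z$-open, then $\pi$ is $\mathbf Z'$-open. Let $W$ be the variable in which the two sets differ, and let $\mathbf Z_0=\mathbf Z\setminus\{W\}$ be the smaller set. Suppose $W$ occurs on $\pi$. The part of $\pi$ from $X$ to the first occurrence of $W$, and the part from the last occurrence of $W$ to $Y$, are both $\mathbf Z_0$-open and shorter than $\pi$. By singleton-transitivity, $\mathbf Z_0$ belongs to $\mathrm{Sep}_P(X,W)$ or to $\mathrm{Sep}_P(W,Y)$, so one of these parts contradicts the choice of $\pi$. Thus $W$ does not occur on $\pi$, and the claim follows from (O1).

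By the claim and connectedness, $\pi$ is open given *every* member of $\mathrm{Sep}_P(X,Y)$. Since this family is nonempty, V-adjacency-faithfulness implies that $X$ and $Y$ are not virtually adjacent in $G$. By Proposition 2, some set $\mathbf S$ m-separates them in $G$, and by the Markov assumption, $\mathbf S\in\mathrm{Sep}_P(X,Y)$. So $\pi$ is $\mathbf S$-open although $\mathbf S$ m-separates its endpoints, a contradiction. ∎

What remains is counting, as in Zhalama et al. [2019], and an explicit distribution with the pattern of independencies used in their example.

*Proof of the Theorem.* Every SMCM $G$ that is Markov to $P$ satisfies

$$\mathbf J(G)\subseteq\mathbf J(P)\qquad\text{and}\qquad\mathrm{Adj}(G)\supseteq\mathrm{Adj}(P),\tag{1}$$

where the second inclusion follows from Proposition 2. Faithfulness is equality in the first inclusion, and V-adjacency-faithfulness is equality in the second. By Proposition 2 again, the first equality implies the second.

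(a) By (1), equality in the first inclusion gives NoI-minimality, and equality in the second gives V-adjacency-minimality. So Faithfulness implies all three assumptions.

One example refutes all three converses. Let $(X,X')$ and $(Y,Y')$ be independent pairs, each consisting of two fair bits that agree with probability $3/4$. Put $W=(X',Y')$, and let $P$ be the distribution of $(X,W,Y)$. Its mass function has the form $q(x,x')\,q(y,y')$, so $X\perp\!\!\!\perp_P Y$ and $X\perp\!\!\!\perp_P Y\mid W$. Up to symmetry there are no other nontrivial independencies, because $W$ depends on each of $X$ and $Y$ whether or not the other is given.

The graph $X\to W\leftarrow Y$ entails only the first of these two statements. It is therefore Markov to $P$ but not faithful. It is V-adjacency-faithful, and hence V-adjacency-minimal. It is also NoI-minimal: by Proposition 3, an SMCM entailing both statements would entail that $W$ is independent of $X$ or of $Y$, and so would not be Markov to $P$.

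(b) In view of (a), only the "if" direction remains. Let $H$ be Markov and faithful to $P$, so that $\mathbf J(H)=\mathbf J(P)$ and $\mathrm{Adj}(H)=\mathrm{Adj}(P)$. By Propositions 3 and 4 applied to $H$, the distribution $P$ satisfies singleton-transitivity and connectedness. Let $G$ be Markov to $P$.

- If $G$ is V-adjacency-faithful, it is faithful by the Lemma.
- If $G$ is V-adjacency-minimal, then $|\mathrm{Adj}(G)|\le|\mathrm{Adj}(H)|=|\mathrm{Adj}(P)|$. The second inclusion in (1) is then an equality, and the previous case applies.
- If $G$ is NoI-minimal, then $|\mathbf J(G)|\ge|\mathbf J(H)|=|\mathbf J(P)|$. The first inclusion in (1) is then an equality, so $G$ is faithful. ∎
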